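# The Total Price of Online Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Online recalibration makes a forecaster calibrated against an adversary at a vanishing cost per round. We ask when its total cost, over an infinite horizon, can be kept below a fixed constant. We answer this for every nonnegative proper loss on finitely many outcomes: the loss must have no gaps, and a series of its quantization errors must converge. When these conditions hold, every positive constant suffices. With two outcomes, they hold exactly for the losses that are continuous on $(0,1)$. With three or more, they fail for every strictly proper loss. We also determine exactly which growing regret bounds are attainable, for all binary proper losses and for the multiclass Brier and log losses. With three classes, for example, these are the bounds that grow faster than $\log T$.

## 1 Introduction

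A forecaster is calibrated if its stated probabilities agree with the frequencies that follow them. Accurate models are often miscalibrated, so their outputs are commonly corrected before use. This paper studies how much accuracy such a correction must give up over the lifetime of a system.

**Background.** Kuleshov and Ermon (2017) introduced online recalibration, in which an algorithm turns the forecasts of a baseline into calibrated ones on adversarial data. They also characterized the losses under which the average regret to the baseline can be made small. Subject to regularity conditions, these are the proper losses. Later work has improved the rates (Okoroafor, Kleinberg, and Sun 2024; Chen et al. 2026; Hu, Tian, and Yang 2026).

**Recalibration on a budget.** Small average regret need not preserve what the baseline guarantees. A learner with logarithmic regret loses that property if recalibration adds $T^{1/3}$. Every cumulative loss bound survives, up to an additive constant, if the *total* regret stays bounded on the realized sequence. We therefore ask which losses admit recalibration in this stronger sense. Properness no longer decides the matter.

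**Example.** Suppose that a hospital will accept a correction to its diagnostic model only if the corrected model assigns the observed diagnoses, at all times, at least 99% of the likelihood that the original assigns them. With two possible diagnoses, we show that this can be guaranteed together with calibration. With three it cannot, even if the data are i.i.d. and the original model reports the true conditional probabilities.

**Contributions.** In this paper, we:

- Characterize the proper losses that admit recalibration with bounded total regret, without assuming smoothness or boundedness (Theorem 2).
- Show that no strictly proper loss on three or more outcomes is among them (Theorem 4).
- Determine all attainable regret bounds $B(T)$ in the cases of Table 1 (Theorems 3 and 5).

| Outcomes | Loss | $B$ is attainable if and only if |
|---|---|---|
| $2$ | proper, continuous on $(0,1)$ | no condition |
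| $2$ | any other proper loss | $B(T)\to\infty$ |
| $3$ | Brier or log | $B(T)/\log T\to\infty$ |
| $K\ge4$ | Brier or log | $B(T)/T^{(K-3)/(K-1)}\to\infty$ |

*Table 1: Positive nondecreasing regret bounds that a calibrated algorithm can meet at all times.*

## 2 Background

There are $K\ge2$ outcomes, and $d=K-1$. We write $\Delta$ for the probability simplex, $\Delta^\circ$ for its relative interior, and $p^\circ$ for its center. We identify an outcome $y$ with the corresponding vertex. The map $\Pi$ is the orthogonal projection of $\mathbb R^K$ onto the vectors with zero sum. Distances between forecasts are in the $\ell_1$ norm.

### 2.1 Proper Losses

Forecasts lie in a Borel set $F$ with $\Delta^\circ\subseteq F\subseteq\Delta$. A loss is a Borel map $\ell:F\to[0,\infty)^K$, where $\ell_y(p)$ is the loss of forecast $p$ on outcome $y$.

**Definition 1.** A loss is *proper* if $D(\nu,p):=\langle\nu,\ell(p)-\ell(\nu)\rangle\ge0$ for all $\nu,p\in F$. It is *strictly proper* if equality requires $p=\nu$.

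All losses below are proper. Examples are the Brier loss $\|p-y\|_2^2$, the log loss $-\log p_y$ (with $F=\Delta^\circ$), and the misclassification loss.

The entropy $H(\nu)=\langle\nu,\ell(\nu)\rangle=\min_p\langle\nu,\ell(p)\rangle$ is concave and continuous on $\Delta^\circ$. It is at most $\bar H:=\|\ell(p^\circ)\|_\infty$. Hence $\ell_y(p)\le\bar H/p_y$, and $\ell$ is bounded on compact subsets of $\Delta^\circ$.

### 2.2 Calibration

The calibration error of forecasts $p_1,\dots,p_T$ is
$$C_T=\frac1T\sum_p\Big\|\sum_{t\le T:\,p_t=p}(y_t-p)\Big\|_1 .$$
Randomized algorithms can make it vanish against an adversary (Foster and Vohra 1998). The unnormalized error $TC_T$ is subadditive when the rounds are split into groups.

## 3 Recalibration on a Budget

In each round $t=1,2,\dots$:

1. Nature reveals a baseline forecast $q_t\in F$.
2. The algorithm announces a distribution over $F$.
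3. Nature chooses the outcome $y_t$.
4. The forecast $p_t$ is drawn from the announced distribution.

Both players see the whole past and use Borel strategies. The regret is $R_T=\sum_{t\le T}(\ell_{y_t}(p_t)-\ell_{y_t}(q_t))$. An algorithm is *calibrated* if $C_T\to0$ almost surely (a.s.) against every strategy of Nature.

**Definition 2.** A *budget* is a nondecreasing function $B:\mathbb N\to(0,\infty)$. It is *sufficient* for $\ell$ if some calibrated algorithm a.s. satisfies $R_T\le B(T)$ for all $T$, against every strategy of Nature. The loss has *finite price* if some constant budget is sufficient.

Two properties of the loss will determine its price. The first concerns whether an algorithm can move away from the baseline in small steps.

**Definition 3.** For $a\in\Delta^\circ$, let $S(a)$ be the set of all limits of $\ell(a_i)$ along sequences $a_i\to a$, including the constant sequence. The loss is *gapless* if every $S(a)$ is convex.

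A loss that is continuous on $\Delta^\circ$ is gapless. The misclassification loss is not.

The second property is the cost of using only $n$ distinct forecasts. Put $\kappa(x)=\min(x^2,|x|)$ and
$$\rho(\nu,p)=D(\nu,p)+\sum_y\nu_y\,\kappa\big(\ell_y(p)-\ell_y(\nu)\big).$$
The two terms measure the drift and the noise caused by reporting $p$ when the truth is $\nu$. For $0<\epsilon<1$, let $V_\epsilon$ be the set of forecasts at distance less than $\epsilon$ from a vertex.

**Definition 4.** The *quantization errors* of a set $U\subseteq\Delta^\circ$ are
$$Q_n(U,\epsilon)=\min\Big\{1,\ \inf_{P\subseteq F,\,|P|\le n}\ \sup_{\nu\in U}\ \min_{p\in P:\,\|p-\nu\|_1\le\epsilon}\rho(\nu,p)\Big\},$$
where an empty minimum is $\infty$. We write $Q_n(\epsilon)=Q_n(\Delta^\circ\setminus V_\epsilon,\epsilon)$.

The set $V_\epsilon$ is excluded because a nearly certain forecast that comes true has small calibration error even if it is never repeated.

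## 4 Algorithms and Limits for Recalibration on a Budget

Our algorithm computes a belief $\nu$ and rounds it at random to a grid. It pays in advance for the risk of rounding, through a *charge* that dominates the regret in an exponential-moment sense. The belief is chosen so that neither the charges nor a family of calibration tests can grow much. This section gives the argument, and the appendix contains full proofs of all lemmas.

**Definition 5.** An $(n,\epsilon,\theta,\delta,\Lambda)$-*rounding*, with positive parameters, has a grid $P\subseteq F$ of at most $n$ points. For each baseline forecast $q$ and compact $A\subset\Delta^\circ$, it provides distributions $\pi_\nu$ on a common finite subset of $P\cup V_\epsilon$, and charges $r(\nu)\in\mathbb R^K$. Both are continuous in $\nu\in A$ and Borel in $q$, and they satisfy:

- (a) $\|p-\nu\|_1\le\epsilon$ on the support of $\pi_\nu$.
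- (b) For each $y$ and for $p\sim\pi_\nu$, the variable $X=\ell_y(p)-\ell_y(q)-r_y(\nu)$ satisfies $X\le2/\theta$ and $\mathbb Ee^{\theta X}\le1$.
- (c) $\langle\nu,r(\nu)\rangle\le\delta$ and $\langle\nu,r^+(\nu)\rangle\le\Lambda$, where $r^+$ is the coordinatewise positive part.

The *label* of a grid point is the point itself. The label of any other point of $V_\epsilon$ is its nearest vertex. A *test* $\sigma$ assigns a vector in $\{-1,1\}^K$ to each label, and $\sigma(p)$ denotes the vector assigned to the label of $p$.

> **Algorithm 1: One epoch of recalibration**
>
> **Require:** a length $L\ge2$ and an $(n,\epsilon,\theta,\delta,\Lambda)$-rounding with $\epsilon\le1/8$.
>
> Give the tests equal weights $M^\sigma$ that sum to $1/L$. Write $M$ for the current sum. For $t=1,\dots,L$:
>
> 1. Observe $q_t$. Take the largest $\eta\in\{\frac12,\frac13,\dots\}$ with $2\eta(M+\|\ell(q_t)\|_\infty+\delta)<L^{-2}$. Obtain $\pi_\nu$ and $r(\nu)$ for $q_t$ and $A=(1-\eta)\Delta+\eta p^\circ$.
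> 2. Let $\hat r=r$ if $\epsilon^2M<\Lambda$, and $\hat r=r^+$ otherwise. Define
> $$g^\sigma_y(\nu)=\mathbb E_{p\sim\pi_\nu}\langle\sigma(p),y-\nu\rangle,\qquad u_y(\nu)=\hat r_y(\nu)+\sum_\sigma M^\sigma\big(\epsilon g^\sigma_y(\nu)-\epsilon^2\big).$$
> 3. Let $\nu_t$ be the first rational point of $A$, in a fixed enumeration, with $\max_yu_y(\nu_t)<\delta+L^{-2}$. Announce $\pi_{\nu_t}$.
> 4. Observe $y_t$ and record the charge $r_{y_t}(\nu_t)$. Multiply each $M^\sigma$ by $1+\epsilon g^\sigma_{y_t}(\nu_t)-\epsilon^2$.

The switch to $r^+$ matters for unbounded losses. Without it, one enormous mistake by the baseline could pay for a long run of miscalibrated forecasts.

### 4.1 Calibration and Accuracy

**One epoch.** The tests start with total weight $1/L$, so controlling them adds almost nothing to the cost of rounding.

**Lemma 1.** *Algorithm 1 is well defined, and the charges in any prefix of the epoch sum to at most $2/L+L\delta$. Let $M^*=2\Lambda/\epsilon^2+1+L\delta$. With probability at least $1-1/L$, for all $t\le L$,*
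$$tC_t\le11\epsilon L+\frac{2K(n+K)+\log(L^2M^*)}{\epsilon}.$$

**An infinite horizon.** We run epochs of doubling length with $n=\epsilon^2L$, and we lower $\epsilon$ slowly. If the rounding noise becomes too large, we copy the baseline until the next change of $\epsilon$. This a.s. happens only finitely often.

**Lemma 2.** *Let $B$ be a budget. Suppose that for each $\epsilon\in\{2^{-3},2^{-4},\dots\}$ there are $\theta$, $\Lambda$ and a nonincreasing positive sequence $(\delta_n)$ such that $(n,\epsilon,\theta,\delta_n,\Lambda)$-roundings exist for all large $n$, and:*

1. *$(2+\log(1/\epsilon))/\theta<\epsilon\sup_TB(T)$;*
2. *either $\sum_n\delta_n<\infty$ or $\sum_{n\le T}\delta_n=o(B(T))$.*

*Then $B$ is sufficient.*

For a bounded budget, the first condition requires arbitrarily large $\theta$. Gapless losses allow this.

**Lemma 3.** *Let $\ell$ be gapless, $\theta\ge2$, and $Q_n(\epsilon/2)<\gamma\le1$. Then there is an $(n,\epsilon,\theta,(1+K\theta)\gamma,\bar H+1+K\theta)$-rounding.*

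**Theorem 1.** *Let $\ell$ be gapless and let $B$ be a budget. Suppose that for every $\epsilon$ we have $Q_n(\epsilon)\to0$, and either $\sum_nQ_n(\epsilon)<\infty$ or $\sum_{n\le T}Q_n(\epsilon)=o(B(T))$. Then $B$ is sufficient.*

*Proof.* Given $\epsilon$, take $\theta\ge2$ large enough for the first condition of Lemma 2. Apply Lemma 3 with $\gamma=Q_n(\epsilon/2)+2^{-n}$. The second condition follows from the hypothesis. Here the terms $2^{-n}$ are harmless, since $B(T)\to\infty$ whenever the series diverges. ∎

### 4.2 Losses with Finite Price

**Gaps.** At a gap, Nature can arrange that every accurate forecast has a loss vector far from the baseline's, while its expected advantage is tiny. Such a forecast is a nearly fair bet with a minimum stake. An algorithm with bounded funds cannot be sure of placing such bets forever.

**Lemma 4.** *A loss with finite price is gapless.*

**Repeated forecasts.** Away from the vertices, a calibrated algorithm must often repeat an earlier forecast. There are fewer than $t$ of these at time $t$, so Nature can make a repetition cost about $Q_t$.

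**Lemma 5.** *If $\ell$ has finite price, then $\sum_nQ_n(\epsilon)<\infty$ for every $\epsilon$.*

Our main result is that there are no other obstacles.

**Theorem 2.** *For every proper loss, the following are equivalent:*

1. *The loss has finite price.*
2. *Every budget is sufficient, including every positive constant.*
3. *The loss is gapless and $\sum_nQ_n(\epsilon)<\infty$ for every $\epsilon\in(0,1)$.*

*Proof.* Lemmas 4 and 5 show that 1 implies 3. Theorem 1 shows that 3 implies 2, and 2 clearly implies 1. ∎

We apply this test through the following estimates.

**Lemma 6.**

- *(a) If $\ell$ is bounded on $\Delta^\circ\setminus V_\epsilon$, or is the log loss, then $Q_n(\epsilon)=O(n^{-2/d})$.*
- *(b) If $\ell$ is strictly proper and gapless, then $Q_n(\epsilon)=\Omega(n^{-2/d})$.*

### 4.3 Binary and Multiclass Prediction

**Binary prediction.** With two outcomes, a gap costs only slightly more than a constant. The idea is to stop short of the belief, on the side of the baseline. Every jump that is crossed is then a bet with a definite advantage.

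**Lemma 7.** *Let $K=2$. For every proper loss and every $\epsilon$, there are $\theta$, $\Lambda$ and $c$ such that $(n,\epsilon,\theta,c/n^2,\Lambda)$-roundings exist for all large $n$.*

**Theorem 3.** *Let $K=2$. If $\ell$ is continuous on $\Delta^\circ$, then every budget is sufficient. Otherwise, a budget is sufficient if and only if it is unbounded.*

*Proof.* The set $\Delta^\circ\setminus V_\epsilon$ is compact, so $Q_n(\epsilon)=O(n^{-2})$ by Lemma 6(a). Theorem 2 gives the first claim.

The coordinates of a binary proper loss are monotone (see the proof of Lemma 7). At a discontinuity $a$, the set $S(a)$ therefore has two or three points, and Lemma 4 excludes bounded budgets. For an unbounded budget, the first condition of Lemma 2 holds for every $\theta$, and Lemma 7 supplies the second. ∎

**Multiclass prediction.** The series $\sum n^{-2/d}$ diverges as soon as $d\ge2$.

**Theorem 4.** *If $K\ge3$, no strictly proper loss has finite price.*

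*Proof.* Such a loss would be gapless by Lemma 4. Lemma 6(b) would then contradict Lemma 5. ∎

For the usual losses we can say exactly how fast the budget must grow. Let $\Phi(T)=\sum_{t\le T}t^{-2/d}$. This is of order $\log T$ for $K=3$ and of order $T^{(K-3)/(K-1)}$ for $K\ge4$. Call $\ell$ *curved* if, at every point of some set of positive volume, $H$ has a second-order Taylor expansion with negative definite quadratic part. The Brier and log losses are curved.

**Lemma 8.** *Let $K\ge3$ and let $\ell$ be curved. There is an i.i.d. sequence $(q_t,y_t)$ with $y_t\sim q_t$ on which every calibrated algorithm has $\mathbb E R_T/\Phi(T)\to\infty$.*

**Theorem 5.** *Let $K\ge3$. Let $\ell$ be the log loss, or any bounded, gapless, curved loss. A budget $B$ is sufficient if and only if $B(T)/\Phi(T)\to\infty$.*

*Proof.* Sufficiency follows from Theorem 1 and Lemma 6(a). Necessity follows from Lemma 8. ∎

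## 5 Examples

**Likelihood.** Take the binary log loss and the constant budget $\log(1/0.99)$. Theorem 3 gives a calibrated algorithm with
$$\prod_{t\le T}p_{t,y_t}\ge0.99\prod_{t\le T}q_{t,y_t}\quad\text{for all }T.$$
With three outcomes, Theorem 5 rules this out even if $0.99$ is replaced by $(T+1)^{-c}$, for any constant $c>0$.

**Forecasting a mean.** A loss on many outcomes can still have finite price. Attach a vector $f_y$ to each outcome, let $\bar f(p)=\sum_yp_yf_y$, and take $\ell_y(p)=\|f_y-\bar f(p)\|_2^2$. This loss is continuous, and $\rho(\nu,p)$ is within constant factors of $D(\nu,p)=\|\bar f(p)-\bar f(\nu)\|_2^2$.

Suppose that the $f_y$ lie on a line. Split $\Delta$ into finitely many cells of diameter at most $\epsilon$, and split each cell into $O(N)$ slabs on which $\bar f$ varies by at most $1/N$. This gives $Q_n=O(n^{-2})$. If the $f_y$ do not lie on a line, the image of a ball under $\bar f$ contains a disc, so $Q_n=\Omega(1/n)$. The price is therefore finite exactly when the $f_y$ are collinear.

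## 6 Previous Work

Kuleshov and Ermon (2017) posed online recalibration and identified the role of properness. For binary Lipschitz losses, Okoroafor, Kleinberg, and Sun (2024) obtained a tradeoff that reaches total regret $O(T^{3/5})$. Hu, Tian, and Yang (2026) obtained expected regret $O(T^{1/3})$ with calibration error $O(T^{-1/3})$, and proved that pair optimal for the squared loss. Calibeating (Foster and Hart 2023) is a related goal with a stronger benchmark.

The closest result is due to Chen et al. (2026, Section 5). They consider the Brier loss, a given horizon and an oblivious adversary. With grid width $\epsilon$, they obtain expected regret $O(\epsilon^2T)$ to any reference algorithm, and cumulative squared calibration error $\tilde O(\sqrt T+\epsilon^{-d}+\epsilon^2T)$. For $K=2$, this already allows constant expected regret at that horizon. For $K\ge3$, they derive every regret exponent above $(K-3)/(K-1)$. Theorem 5 shows that this exponent cannot be lowered, and it locates the threshold exactly. Our upper bounds hold for the realized regret, at all times, against adaptive adversaries. We know of no earlier characterization of the losses with finite price.

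Several of our tools are borrowed:

- Choosing a belief that defeats a mixture of tests is defensive forecasting (Vovk, Takemura, and Shafer 2005). Chernov et al. (2010) use it to control regret.
- Random rounding of a fixed point appears in Kakade and Foster (2008) and Foster and Hart (2021).
- Constant regret to one designated benchmark was studied by Even-Dar et al. (2008) and by Sani, Neu, and Lazaric (2014).
- Lemma 3 uses the approximate selection argument of Cellina (1969).
- Lemma 6(a) uses the parametrization of Minty (1962), in the manner of Dudley's (1974) approximation of convex bodies. Its square-root grid is standard in universal coding.
- Truthful baselines also drive the lower bounds of Collina et al. (2026) and Hu, Tian, and Yang (2026).

## 7 Discussion and Conclusion

**Adversarial vs. stochastic data.** The threshold in Theorem 5 already arises on i.i.d. data, in expectation, with a baseline that knows the truth. The cost comes from having to repeat forecasts, and an adversary does not raise the threshold.

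**Limitations.** Our algorithm is built for a known loss, and we have not tried to make it efficient or to optimize its calibration rate. Lemmas 4 and 5 concern budgets on the realized regret, and we make no corresponding claim for expected regret. For multiclass losses with gaps, we exclude bounded budgets but do not determine which unbounded ones suffice.

**Conclusion.** Properness governs whether recalibration can be free on average. Gaps and quantization govern whether it can be nearly free in total. Among strictly proper losses, the latter is possible exactly for the binary losses that are continuous on $(0,1)$.

## Appendix: Proofs

We use two standard inequalities. *Hoeffding's lemma* states that a centered variable $\xi$ with range of length $b$ has $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2b^2/8}$. *Ville's inequality* states that a nonnegative supermartingale ever reaches $c$ times its initial value with probability at most $1/c$.

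### Proof of Lemma 1

*The belief exists.* Since $|g_y^\sigma|\le2$ and $\epsilon\le1/8$, every update factor lies in $[1/2,3/2]$. We have $\sum_y\nu_yg_y^\sigma(\nu)=0$, so (c) gives $\langle\nu,u(\nu)\rangle\le\delta$ for either choice of $\hat r$.

By (b) and Jensen's inequality, $r_y\ge-\ell_y(q_t)$. Thus $u_y\ge-b$, where $b=M+\|\ell(q_t)\|_\infty$.

Consider the map sending $\nu\in A$ to the Euclidean projection of $\nu+u(\nu)$ onto $A$. By Brouwer's theorem it has a fixed point $\nu$. This point satisfies $\langle\nu',u(\nu)\rangle\le\langle\nu,u(\nu)\rangle\le\delta$ for all $\nu'\in A$. Taking $\nu'=(1-\eta)y+\eta p^\circ$ gives
$$(1-\eta)(u_y(\nu)-\delta)\le\eta(b+\delta).$$
Hence $u_y(\nu)<\delta+L^{-2}$ for every $y$. By continuity, the same holds at nearby rational points.

*Charges.* Let $M_t$ be the total weight after round $t$. Step 3 ensures that
$$M_t-M_{t-1}+\hat r_{y_t}(\nu_t)<\delta+L^{-2}.\tag{1}$$
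Sum this over a prefix, using $r\le\hat r$, $M_t>0$ and $M_0=1/L$. This gives the bound on the charges.

*Calibration.* If $\epsilon^2M_{t-1}<\Lambda$, then $M_t\le2\Lambda/\epsilon^2$. Otherwise $\hat r\ge0$, and (1) gives $M_t\le M_{t-1}+\delta+L^{-2}$. Hence $M_t\le M^*$ throughout.

Put $m=n+K$. There are at most $2^{Km}$ tests. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ gives $\log(1+\epsilon g-\epsilon^2)\ge\epsilon g-6\epsilon^2$. Since $M_t^\sigma\le M^*$, every test satisfies
$$\sum_{i\le t}g^\sigma_{y_i}(\nu_i)\le6\epsilon L+\frac{Km+\log(LM^*)}{\epsilon}.$$

The variables $\langle\sigma(p_i),y_i-\nu_i\rangle-g^\sigma_{y_i}(\nu_i)$ are martingale differences with conditional range of length at most $4$. Apply Hoeffding's lemma with $\lambda=\epsilon$, Ville's inequality, and a union bound over tests. With probability at least $1-1/L$, all their partial sums are at most $2\epsilon L+(Km+\log L)/\epsilon$. Maximizing over $\sigma$ then gives
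$$\sum_{\text{labels }j}\Big\|\sum_{i\le t:\ p_i\text{ has label }j}(y_i-\nu_i)\Big\|_1\le8\epsilon L+\frac{2Km+\log(L^2M^*)}{\epsilon}.$$

By (a), replacing each $\nu_i$ with $p_i$ adds at most $\epsilon L$. The term of a grid label is then exactly its contribution to $tC_t$. For a vertex label $v$ used $N$ times, the vectors $y_i-v$ lie in a common orthant. The contribution of these rounds to $tC_t$ is therefore at most
$$\sum\|y_i-p_i\|_1\le\Big\|\sum(y_i-v)\Big\|_1+\epsilon N\le\Big\|\sum(y_i-p_i)\Big\|_1+2\epsilon N.$$
Summing over labels proves the lemma. ∎

### Proof of Lemma 2

Epoch $k$ consists of rounds $2^k,\dots,2^{k+1}-1$. We will choose integers $k_3<k_4<\cdots$ with $k_i>2i$. Stage $i$ consists of the epochs $k_i\le k<k_{i+1}$. It uses $\epsilon=2^{-i}$ and the corresponding $\theta,\Lambda,\delta_n$. Before the first stage, we output $q_t$.

In epoch $k$, we run Algorithm 1 with $L=2^k$ and $n=n_k:=\epsilon^22^k$. Let $X_t$ be the regret of round $t$ minus its charge. If the sum of the $X_t$ within the current stage reaches $\log(1/\epsilon)/\theta$, we *abandon* the stage and output $q_t$ until it ends.

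By (b), this sum never exceeds $(2+\log(1/\epsilon))/\theta$. Also by (b), $\exp(\theta\sum X_t)$ is a supermartingale. The stage is therefore abandoned with probability at most $\epsilon$.

*Regret.* Monotonicity gives $2^k\delta_{n_k}\le2\epsilon^{-2}\sum_{n_k/2<n\le n_k}\delta_n$. By Lemma 1, the charges of stage $i$ up to any round $T\ge2^{k_i}$ total at most
$$2^{2-k_i}+2\epsilon^{-2}\sum_{n_{k_i}/2<n\le T}\delta_n .$$
By condition 2, this is at most $\epsilon B(T)$ for all such $T$ once $k_i$ is large. By condition 1, the sum of the $X_t$ is also at most $\epsilon B(T)$ once $k_i$ is large. Rounds that copy the baseline have no regret. Hence, on every sample path,
$$R_T\le\sum_{i\ge3}2\cdot2^{-i}B(T)\le B(T).$$

*Calibration.* For fixed $i$, we have $\log(L^2M^*)=O(k)$. If $k_i$ is large, the bound of Lemma 1 is thus at most $(12+2K)\epsilon2^k$ for all $k\ge k_i$. We choose each $k_i$ to meet all these requirements.

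By the Borel–Cantelli lemma, a.s. only finitely many stages are abandoned, and the bound of Lemma 1 fails in only finitely many epochs. Every prefix of epoch $k$ then has unnormalized error $o(2^k)$. Subadditivity gives $C_T\to0$. ∎

### Proof of Lemma 3

Choose $\gamma'$ with $Q_n(\epsilon/2)<\gamma'<\gamma$. There is a grid $P$ of at most $n$ points such that every $\nu'\in\Delta^\circ$ has a point $p\in P\cup V_\epsilon$ with
$$\|p-\nu'\|_1\le\epsilon/2,\qquad\rho(\nu',p)\le\gamma'.\tag{2}$$
Here $p=\nu'$ if $\nu'\in V_{\epsilon/2}$, and $p\in P$ otherwise.

*A continuous substitute for $\ell$.* Fix a compact $A\subset\Delta^\circ$ and a small $\tau>0$. By local boundedness, each $a\in A$ is the center of an open ball of radius less than $\tau$ on which $\ell$ stays within $\tau$ of $S(a)$. By compactness, there is $\lambda>0$ such that every ball of radius $\lambda$ centered in $A$ lies inside one of these balls.

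Take a finite partition of unity $(\psi_j)$ on $A$, subordinate to balls of radius $\lambda$ with centers $b_j\in A$. Put $s(\nu)=\sum_j\psi_j(\nu)\ell(b_j)$. Each $S(a)$ is convex, so $s(\nu)$ is within $\tau$ of $S(a)$ for some $a$ within $\tau$ of $\nu$. By the definition of $S(a)$, there is then a point $\nu'\in\Delta^\circ$ within $2\tau$ of $\nu$ such that $\ell(\nu')$ is within $2\tau$ of $s(\nu)$.

*The distributions.* For $p\in P\cup V_\epsilon$, let $U_p$ be the relatively open set of $\nu\in A$ on which
$$\|p-\nu\|_1<\epsilon,\qquad D(\nu,p)<\gamma,\qquad\nu_y\,\kappa(\ell_y(p)-s_y(\nu))<\gamma\ \text{ for all }y.$$
These sets cover $A$ if $\tau$ is small enough. To see this, apply (2) to the point $\nu'$ just found. The vectors $\ell(\nu')$ and $\ell(p)$ lie in a bounded set that does not depend on $\tau$. Moreover, $\kappa$ is Lipschitz and $H$ is uniformly continuous near $A$. Replacing $(\nu',\ell(\nu'))$ with $(\nu,s(\nu))$ therefore changes each of the three quantities by an amount that tends to zero uniformly with $\tau$.

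Let the probabilities $\pi_\nu(p)$ form a partition of unity subordinate to a finite subcover. Then (a) holds.

*The charges.* Define
$$r_y(\nu)=\mathbb E_{p\sim\pi_\nu}\ell_y(p)-\ell_y(q)+\theta\gamma/\nu_y .$$
Since $\langle\nu,\ell(q)\rangle\ge H(\nu)$, we have $\langle\nu,r\rangle\le(1+K\theta)\gamma$. Dropping the term $-\ell_y(q)$ gives $\langle\nu,r^+\rangle\le\bar H+(1+K\theta)\gamma$. This proves (c).

For (b), fix $y$ and put $v=\gamma/\nu_y$. Then $X=\xi-\theta v$, where $\xi=\ell_y(p)-\mathbb E\ell_y(p)$.

- If $v\le1$, then $|\ell_y(p)-s_y(\nu)|\le\sqrt v$ on the support. Thus $X\le2\sqrt v-\theta v\le1/\theta$. Hoeffding's lemma gives $\mathbb Ee^{\theta X}\le e^{\theta^2v/2-\theta^2v}\le1$.
- If $v>1$, then $|\ell_y(p)-s_y(\nu)|\le v$ on the support. Thus $X\le2v-\theta v\le0$. ∎

### Three facts for the lower bounds

Below, Nature always draws $y_t$ from the stated distribution independently of the draw of $p_t$.

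**Fact A.** *If $w\ge1$ and $x\le w$, then*
$$\sqrt{w-x}\le\sqrt w-\frac{x}{2\sqrt w}-\frac{\kappa(x)}{16w^{3/2}}.$$

*Proof.* We have
$$\sqrt w-\frac{x}{2\sqrt w}-\sqrt{w-x}=\frac{x^2}{2\sqrt w\,(\sqrt w+\sqrt{w-x})^2}.$$
Now use $(\sqrt w+\sqrt{w-x})^2\le4w(1+|x|)$ and $x^2/(1+|x|)\ge\kappa(x)/2$. ∎

**Fact B.** *Suppose that $y_t\sim\mu_t$, where $\|\mu_t-a\|_1\le\alpha$ for all $t$. Let $\alpha'>\alpha$. For a calibrated algorithm, the rounds with $\|p_t-a\|_1>\alpha'$ a.s. have density zero.*

*Proof.* Let $\sigma_t$ be the sign vector of $p_t-a$ on these rounds, and zero on the others. It is a function of $p_t$, so $\sum_{t\le T}\langle\sigma_t,p_t-y_t\rangle\le TC_T$. On these rounds, the summand has conditional mean at least $\alpha'-\alpha$. The strong law for bounded martingale differences gives the claim. ∎

**Fact C.** *Let $a_t\ge0$ be nonincreasing with $\sum_t a_t=\infty$, and let $I\subseteq\mathbb N$ have lower density at least $c$. Then*
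$$\liminf_{T\to\infty}\frac{\sum_{t\in I,\,t\le T}a_t}{\sum_{t\le T}a_t}\ge c.$$

*Proof.* For each $c'<c$, the partial sums of $\mathbb I_{t\in I}-c'$ are bounded below. By summation by parts, so are those of $a_t(\mathbb I_{t\in I}-c')$. ∎

### Proof of Lemma 4

Suppose that a calibrated algorithm meets the constant budget $B$, and that $s^*\in\operatorname{conv}S(a)\setminus S(a)$. Properness and the continuity of $H$ give $\langle a,s^*\rangle=H(a)$ and $\langle\nu,s^*\rangle\ge H(\nu)$ for all $\nu\in\Delta^\circ$.

*Choosing the baseline and the truth.* For $\gamma\in(0,1]$, let $s$ minimize
$$\langle a,s\rangle+\tfrac\gamma2\|\Pi(s-s^*)\|_2^2$$
over the closure of $\ell(F)$. Losses are nonnegative and $a$ is interior. Hence a minimizer exists, and comparison with $\ell(a)$ gives $\|s\|_\infty\le b_0$ for a constant $b_0$ independent of $\gamma$.

Put $\mu=a+\gamma\Pi(s-s^*)$. For small $\gamma$, this is a distribution whose coordinates are all at least $c_0:=\frac12\min_ya_y$. Expanding the minimality of $s$ gives
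$$\langle\mu,x\rangle\ge-\tfrac\gamma2\|x\|_2^2\qquad\text{whenever }x=\ell(p)-s,\ p\in F.\tag{3}$$

We claim that $s\notin S(\mu)$. If $s=s^*$, then $\mu=a$ and the claim holds by the choice of $s^*$. Otherwise,
$$\langle\mu,s-s^*\rangle=\langle a,s-s^*\rangle+\gamma\|\Pi(s-s^*)\|_2^2>0,$$
because both terms are nonnegative and they vanish together only if $s=s^*$. Thus $\langle\mu,s\rangle>H(\mu)$, which proves the claim. Consequently, there is $\tau>0$ such that
$$\|p-\mu\|_1\le\tau\quad\Longrightarrow\quad\|\ell(p)-s\|_2\ge\tau.\tag{4}$$

*The game.* Nature draws $y_t\sim\mu$ i.i.d. and reveals fixed forecasts $q_t$ with $\|\ell(q_t)-s\|_\infty\le2^{-t}$. Put
$$x_t=\ell(p_t)-s,\qquad W_t=B+2-\sum_{i\le t}x_{i,y_i}.$$
The budget gives $W_t\ge1$ a.s. Every outcome has positive probability, so a.s. every coordinate of $x_t$ is at most $W_{t-1}$.

Stop the process when $W_t$ first exceeds $\bar w:=4W_0$. In each round that starts before stopping, $\|x_t\|_\infty\le b:=\bar w+b_0$. Hence $\kappa(x_{t,y})\ge x_{t,y}^2/b$. By Fact A and (3),
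$$\mathbb E\big[\sqrt{W_t}\,\big|\,\text{past},p_t\big]\le\sqrt{W_{t-1}}-\Big(\frac{c_0}{16b\bar w^{3/2}}-\frac\gamma4\Big)\|x_t\|_2^2 .$$
The constants $c_0,b,\bar w$ do not depend on $\gamma$. We may therefore fix $\gamma$ so that the bracket is positive.

The stopped process $\sqrt{W_t}$ is then a nonnegative supermartingale, and the sum of $\|x_t\|_2^2$ up to the stopping time has finite expectation. By Ville's inequality, the process never stops with probability at least $1/2$. On that event, $x_t\to0$ a.s. By (4), $\|p_t-\mu\|_1>\tau$ for all large $t$. This contradicts Fact B. ∎

### Proof of Lemma 5

Suppose that a calibrated algorithm meets the constant budget $B$, and that $\sum_nQ_n(\epsilon)=\infty$. Split $\Delta^\circ\setminus V_\epsilon$ into nonempty sets $U_1,\dots,U_J$ of diameter at most $\epsilon/4$. We have $Q_{Jn}(\epsilon)\le\max_jQ_n(U_j,\epsilon)$. By monotonicity, one of these sets, call it $U$, has a divergent series. Write $Q_n=Q_n(U,\epsilon)$, so that $Q_n>0$ for all $n$.

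In round $t$, Nature chooses $q_t\in U$ such that $\rho(q_t,p)>Q_t/2$ for every earlier forecast $p$ within distance $\epsilon$ of $q_t$. Such a point exists by Definition 4. The condition is open in $(q_t,\ell(q_t))$, so the choice can be made measurably from a countable dense subset of the graph of $\ell$ over $U$. Nature then draws $y_t\sim q_t$.

Put $W_t=B+1-R_t\ge1$. Fact A and $D\ge0$ give
$$\mathbb E\big[\sqrt{W_t}\,\big|\,\text{past},q_t,p_t\big]\le\sqrt{W_{t-1}}-\frac{\rho(q_t,p_t)}{16W_{t-1}^{3/2}}.$$
Thus $W_t$ is a.s. bounded, and the subtracted terms are a.s. summable. It follows that
$$\sum_t\rho(q_t,p_t)<\infty\quad\text{a.s.}\tag{5}$$

Fix $a\in U$, and call a round *near* if $\|p_t-a\|_1\le\epsilon/2$. By Fact B, near rounds a.s. have density one. A near forecast is at distance at least $\epsilon/2$ from every vertex. If it is used only once by time $T$, it therefore contributes at least $\epsilon/2$ to $TC_T$. So there are only $o(T)$ such forecasts.

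The other near rounds fall into groups of at least two with a common forecast. Hence the near rounds that repeat an earlier forecast have lower density at least $1/2$. In each of them $\|p_t-q_t\|_1\le\epsilon$, so $\rho(q_t,p_t)>Q_t/2$. By Fact C, this contradicts (5). ∎

### Proof of Lemma 6

*(a), bounded losses.* Put $z(p)=p-\Pi\ell(p)$. With $x=\ell(p)-\ell(\nu)$, we have
$$\|z(p)-z(\nu)\|_2^2=\|p-\nu\|_2^2+\|\Pi x\|_2^2+2D(\nu,p)+2D(p,\nu).$$
The image of $\Delta^\circ\setminus V_\epsilon$ under $z$ is a bounded subset of a $d$-dimensional affine space. Split it into $O(\lambda^{-d})$ pieces of Euclidean diameter at most $\lambda\le1$, and put one preimage from each piece into $P$.

Let $p$ represent the piece containing $z(\nu)$. Then $\|p-\nu\|_2\le\lambda$, $\|\Pi x\|_2\le\lambda$, and $0\le\langle\nu,x\rangle\le\lambda^2/2$. The last two bounds give $\|x\|_\infty\le3\lambda$, so $\rho(\nu,p)\le10\lambda^2$. Take $\lambda$ of order $n^{-1/d}$.

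*(a), log loss.* Given $\nu$, put $a_y=\lceil N\sqrt{\nu_y}\rceil$, $w_y=a_y^2/N^2$ and $p=w/\sum_yw_y$. Since $N\le\|a\|_2\le N+\sqrt K$, only $O(N^d)$ integer vectors $a$ occur. Using $\log z\le z-1$ twice,
$$D(\nu,p)\le\sum_y\Big(\nu_y\log\frac{\nu_y}{w_y}+w_y-\nu_y\Big)\le\sum_y\frac{(w_y-\nu_y)^2}{w_y}\le\frac{4K}{N^2}.$$
Apply the elementary inequality $\kappa(x)\le3(e^{-x}-1+x)$ to $x=\log(\nu_y/p_y)$ and average over $y\sim\nu$. This gives $\rho\le4D$. Pinsker's inequality gives $\|p-\nu\|_1\le\epsilon$ for large $N$.

*(b).* Take a closed ball $A\subset\Delta^\circ\setminus V_\epsilon$ centered at $p^\circ$. By strict properness, $D(\cdot,p^\circ)$ has a positive minimum on the boundary of $A$. For every sufficiently small zero-sum vector $w$, the convex function $D(\nu,p^\circ)+\langle\nu,w\rangle$ therefore attains its minimum over $A$ at an interior point $b$. This means that $\Pi\ell(p^\circ)+w$ is a supergradient of $H$ at $b$.

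At an interior point, the superdifferential of a concave function is the closed convex hull of the limits of its nearby gradients (Rockafellar 1970, Theorem 25.6). Wherever $H$ is differentiable, its gradient is $\Pi\ell$. Since $S(b)$ is compact and convex, we get $\Pi\ell(p^\circ)+w\in\Pi S(b)$.

The closure of $\Pi\ell(A)$ thus contains a $d$-dimensional ball. By a volume comparison, for any $n$ forecasts there is a $\nu\in A$ whose loss vector is at distance $\Omega(n^{-1/d})$ from all of theirs. Coordinates are bounded below on $A$, so $\rho(\nu,p)=\Omega(n^{-2/d})$ for each of these forecasts $p$. ∎

### Proof of Lemma 7

Call the outcomes $0$ and $1$, and identify a forecast with the probability of outcome $1$. For $x=\ell(p)-\ell(q)$, properness gives
$$q(x_0-x_1)\le x_0\le p(x_0-x_1).$$
Hence $\ell_0$ is nondecreasing and $\ell_1$ is nonincreasing. The function $z(p)=p+\ell_0(p)-\ell_1(p)$ is increasing, and $|z(p)-z(q)|=|p-q|+|x_0-x_1|$.

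Put $h=\epsilon/10$, $Z=\max(1,\bar H/h^2)$ and $\theta=h/Z$. For $p\in[h,1-h]$, let $w=x_0/p$ if $p\ge q$, and $w=-x_1/(1-p)$ otherwise. The inequalities above give
$$x_y\le w(p-y),\qquad w(p-q)\ge0,\qquad|w|\le\min\{Z,|z(p)-z(q)|\}.$$
In particular, $x_y\le1/\theta$. By Hoeffding's lemma,
$$\mathbb E_{y\sim\nu}e^{\theta x_y}\le\exp\big(\theta w(p-\nu)+\theta^2w^2/8\big).\tag{6}$$

*The grid.* Let $N\ge1/h$. Split $[h,1-h]$ into $O(N)$ sets on each of which $z$ varies by at most $1/N$. From each set, take a *lower* point and an *upper* point whose values of $z$ are within $N^{-2}$ of the infimum and the supremum on that set. Add a grid of $[h,1-h]$ with spacing at most $h$, including the endpoints. These $O(N)$ points form $P$.

Given $q$, the *candidates* are the points of $P$, together with $q$ itself if $q\notin[h,1-h]$. In the latter case $q\in V_\epsilon$. We claim that every $\nu\in(0,1)$ has a candidate $p$ with
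$$|p-\nu|<5h,\qquad\mathbb E_{y\sim\nu}e^{\theta x_y}<1+3\theta/N^2.\tag{7}$$
By symmetry, assume $\nu\ge q$.

- If $\nu>q+3h$, take $p\in P\cap[\nu-2h,\nu-h]$. Then $0\le\theta w\le h$, so the exponent in (6) is nonpositive.
- If $\nu\le q+3h$ and $q\notin[h,1-h]$, take $p=q$.
- Otherwise, take the upper point $p$ of the set containing $q$. Then $|p-q|$ and $|w|$ are at most $1/N$. If $p\ge q$, we have $w(p-\nu)\le w(p-q)\le N^{-2}$. If $p<q$, we have $|w|\le N^{-2}$. In both cases the exponent in (6) is at most $9\theta/(8N^2)$, which gives (7).

*The rounding.* Give each candidate a probability $\pi_\nu(p)$ proportional to the product of the positive parts of its two slacks in (7). Since $\ell_1$ distance is twice the absolute difference, (a) holds. Set
$$r_y(\nu)=\frac{\mathbb E_{p\sim\pi_\nu}e^{\theta x_y}-1}{\theta}.$$
Then $-1/\theta\le r_y\le2/\theta$ and $\mathbb E_{y\sim\nu}r_y\le3/N^2$. So (c) holds with $\delta=3/N^2$ and $\Lambda=2/\theta$. Finally, $X=x_y-r_y\le2/\theta$ and $\mathbb Ee^{\theta X}=(1+\theta r_y)e^{-\theta r_y}\le1$, which is (b). Take $N$ proportional to $n$. ∎

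### Proof of Lemma 8

*Quadratic growth.* Properness at the midpoint of $p$ and $q$ gives
$$D(q,p)\ge2H\big(\tfrac{p+q}2\big)-H(p)-H(q).$$
Suppose that $H$ has a second-order expansion at $q$ with negative definite quadratic part. The right side is then at least a positive multiple of $\|p-q\|_1^2$ for $p$ near $q$.

This bound extends to all $p$, with a smaller constant, because $D(q,\cdot)$ is nondecreasing along rays from $q$. Indeed, let $p'=(1-\lambda)q+\lambda p$ with $0<\lambda<1$, and let $x=\ell(p)-\ell(p')$. Then $\langle p',x\rangle\ge0\ge\langle p,x\rangle$, so $\langle q,x\rangle\ge0$.

The sets $\{q:D(q,p)\ge\|p-q\|_1^2/j\text{ for all }p\}$, for $j\in\mathbb N$, are closed in $\Delta^\circ$, and one of them has positive volume. So there are $c>0$ and a compact $A\subset\Delta^\circ$ of positive volume with
$$D(q,p)\ge c\|p-q\|_1^2\qquad(q\in A,\ p\in F).$$
Nature draws $q_t$ uniformly from $A$ and then draws $y_t\sim q_t$.

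*Few distinct forecasts.* Fix $k\ge4$. Let $E_k$ be the finite set of empirical distributions of at most $k$ outcomes. Choose $\eta>0$ so that $q_t$ is within $2\eta$ of $E_k$ with probability at most $1/4$.

Call a forecast *generic* if it is farther than $\eta$ from $E_k$. A generic forecast used between one and $k$ times by round $T$ contributes at least $\eta$ to $TC_T$. The number $N_T$ of distinct generic forecasts used by then is thus at most $T/k+TC_T/\eta$. Hence $\limsup N_T/T\le1/k$ a.s.

*The cost of reusing them.* Put $\lambda_t=c_1(k/t)^{1/d}$. Here $c_1>0$ depends only on $A$, and is small enough that any $\lfloor2t/k\rfloor$ balls of radius $\lambda_t$ cover at most a quarter of $A$.

Before round $t$, list the first $\lfloor2t/k\rfloor$ distinct generic forecasts used so far, or all of them if there are fewer. Call the round *isolated* if $q_t$ is farther than $\lambda_t$ from every listed forecast and farther than $2\eta$ from $E_k$. Given the past, this has probability at least $1/2$. Isolated rounds therefore a.s. have lower density at least $1/2$.

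For all large $t$, the list contains every earlier generic forecast. Remove the rounds that introduce a new generic forecast, which have upper density at most $1/4$. In each remaining isolated round with $t$ large, $p_t$ is either listed or not generic. Thus $\|p_t-q_t\|_1\ge\min(\lambda_t,\eta)=\lambda_t$. By Fact C,
$$\liminf_{T\to\infty}\frac1{\Phi(T)}\sum_{t\le T}D(q_t,p_t)\ge\frac{c\,c_1^2\,k^{2/d}}4\quad\text{a.s.}$$

Nature's strategy does not depend on $k$, so the ratio tends to infinity a.s. Since $\ell(q_t)$ is bounded and $y_t\sim q_t$, we have $\mathbb ER_T=\mathbb E\sum_{t\le T}D(q_t,p_t)$. Fatou's lemma completes the proof. ∎
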